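# ON THE PRICE OF UNKNOWN ATTRIBUTE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much more does it cost to apply a classifier when the prices of its attributes are unknown? In the model of Nadimpalli, Qiao and Rubinfeld, an attribute is revealed once the effort invested in it reaches a hidden threshold. For uniform inputs and constant error, the best known lower bound on the overhead is $\Omega(\log n)$, and no sublinear bound was known to hold for all functions of $n$ attributes.

We show that the worst-case overhead is polynomial: it is at least $n^{\Omega(1)}$ and at most $O(\sqrt n)$. The lower bound holds even if the costs take two values, their prior distribution is known, and the error may be 49%. It also shows that, given cost estimates accurate to a factor $\alpha$, the trivial ratio $\alpha^2$ has the optimal exponent already on functions of $\mathrm{poly}(\alpha)$ attributes. In contrast, the overhead for halfspaces at error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$, however large the dimension.

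## 1 INTRODUCTION

Does a classifier need to know what its measurements cost? In learning with attribute costs (Kaplan et al., 2005), a predictor pays for each attribute it inspects, and it consults a price list to choose the next one. Often there is no such list. The time needed for an assay or a computed feature may become known only when the result arrives.

Nadimpalli et al. (2025) study this situation for a known Boolean function $f$ and a uniformly random input. They compare a strategy that must discover the costs with the best strategy that knows them. If errors are forbidden, the ratio is $\Omega(n)$ even for a conjunction, because of a single input of probability $2^{-n}$. The relevant regime for prediction allows a small error $\varepsilon$. There they prove a lower bound of $\Omega(\log n)$ and an upper bound of

$$O\!\left(\frac{\mathbf I[f]\log n}{\varepsilon^3}\,\log\frac{\log \mathrm{OPT}_\varepsilon}{\varepsilon}\right),$$

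where $\mathbf I[f]$ is the total influence and $\mathrm{OPT}_\varepsilon$ is the optimal cost with known prices. Total influence can be $n$, and it is $\Theta(\sqrt n)$ for majority. These bounds leave an exponential gap: *is the overhead polylogarithmic for every classifier, or can it be polynomial?* Nadimpalli et al. also ask whether side information about the costs helps, and whether better strategies exist for classes such as monotone and threshold functions.

**Our Contribution.** We show that the overhead can be polynomial, and we give answers to both further questions.

For *lower bounds*, suppose that the costs lie in $[1,D]$. Treating them as equal gives ratio $D$. For every $\gamma>0$, we construct functions of $\mathrm{poly}(D)$ attributes on which no strategy does better than $D^{1-\gamma}$, even with a known prior on the costs. This raises the lower bound from $\Omega(\log n)$ to $n^{\Omega(1)}$. The result is unconditional.

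For *upper bounds*, we give ratio $O(\sqrt n)$ for every function at constant error. Against the zero-error optimum, the ratio improves to $(n/\varepsilon)^{1/3}$ for monotone functions and to a tight $\Theta(\log(1/\varepsilon))$ for halfspaces. Functions of a bounded number of halfspaces have a dimension-free ratio even against an optimum that may err.

We do not determine the exact exponent of $n$. The exponent in our lower bound is an extremely small absolute constant.

## 2 RELATED WORK

### 2.1 Known and Unknown Attribute Costs

Charikar et al. (2000) introduced function evaluation with known prices. Kaplan et al. (2005) and Deshpande et al. (2014) studied distributional versions, and Blanc et al. (2021) gave an influence-based strategy for all functions. Cicalese & Laber (2011) considered unknown costs for zero-error evaluation on worst-case inputs. The closest work is that of Nadimpalli et al. (2025). In addition to the bounds above, they obtain ratio $O(\log(1/\varepsilon))$ for symmetric functions.

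Our upper bounds spread effort over several attributes and charge it to those that an optimal strategy reads. Charging of this kind appears in the linear programming approach of Cicalese & Laber (2011), and in the analysis of dovetailed proof search by Anonymous (2026). The use of simulated inputs to choose a stopping time is from Nadimpalli et al. (2025).

### 2.2 Revealment and Query Lower Bounds

Benjamini et al. (2005) showed that any algorithm for a balanced function reads some bit with probability $\Omega(n^{-1/2})$, and with probability $\Omega(n^{-1/3})$ if it computes a monotone function exactly. We turn their arguments into investment rules. We also use inequalities of O'Donnell et al. (2005), O'Donnell & Servedio (2007), and Schramm & Steif (2010).

Our lower bound uses two known devices. Satisfiable and random sparse linear systems are hard to distinguish with few queries (Bogdanov et al., 2002). A bit stored at an unknown address is hard to read without learning the address, as in cheat sheets (Aaronson et al., 2016). The new step is a function whose evaluation cost depends on the satisfiability of a system encoded in its prices.

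## 3 PRELIMINARIES AND PROBLEM FORMULATION

A function $f:\{0,1\}^n\to\{0,1\}$ is known, and the input $x$ is uniform. Attribute $i$ has a cost $c_i\ge1$ that does not depend on $x$. We write

$$\mathrm{bias}(f)=\min\{\Pr[f=0],\Pr[f=1]\},\qquad \mathrm{Inf}_i(f)=\Pr[f(x)\ne f(x^{\oplus i})],$$

and $\mathbf I[f]=\sum_i\mathrm{Inf}_i(f)$. The restriction of $f$ by a partial assignment $\pi$ is $f_\pi$.

### 3.1 Known Costs

An *offline strategy* $T$ is a randomized decision tree. Let $\delta_i(T)$ be the probability that it reads $x_i$, and let $\mathrm{err}_f(T)=\Pr[T(x)\ne f(x)]$.

**The Offline Benchmark.** We define

$$\mathrm{OPT}_\varepsilon(f,c)=\min\{\langle c,\delta(T)\rangle:\ \mathrm{err}_f(T)\le\varepsilon\}.$$

Since $\mathrm{OPT}_\varepsilon\le\mathrm{OPT}_0$, a lower bound on the ratio to $\mathrm{OPT}_0$ also holds for the ratio to $\mathrm{OPT}_\varepsilon$.

### 3.2 Unknown Costs

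An *online strategy* knows $f$ but not $c$, and it may be randomized. It continuously increases its investments in attributes of its choice. It sees $x_i$ when its investment in attribute $i$ reaches $c_i$. Its cost is the total amount invested, and computation is free.

**The Price of Unknown Costs.** Let $\rho_\varepsilon(f)$ be the infimum of those $R$ for which some online strategy has, for every $c$, error at most $\varepsilon$ and expected cost at most $R\cdot\mathrm{OPT}_0(f,c)$. Let $\rho_\varepsilon(n)$ be the maximum of $\rho_\varepsilon(f)$ over functions of $n$ attributes.

**Example 3.1.** Let $f$ be the conjunction of $w$ attributes, and let the costs be a uniformly random cyclic shift of $(1,\dots,w)$. Reading in increasing order of cost gives $\mathrm{OPT}_0\le\sum_j j2^{1-j}\le4$. A fixed investment vector of total size $y$ reveals something with probability at most $y/w$. So the first observation costs $\Omega(w)$ online. However, a strategy that is allowed error $2^{-w}$ can answer 0 for free. A polynomial lower bound needs many alternatives without relying on exponentially rare inputs.

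## 4 THE PRICE IS POLYNOMIAL

### 4.1 A Nearly Linear Bound in the Range of Costs

**Theorem 4.1 (Main lower bound).** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For every sufficiently large $D$, there are a function $f$ of $n\le D^C$ attributes, a distribution $\mathcal P$ on two-valued cost vectors in $[1,D]^n$, and a number $V>0$ such that:*

1. *$\mathrm{OPT}_0(f,c)\le V$ for every $c$ in the support of $\mathcal P$.*
2. *Every online strategy with error at most $0.49$ has expected cost at least $D^{1-\gamma}V$. Here both error and cost are averaged over $c\sim\mathcal P$.*

The construction starts with a formula that can be evaluated in polynomially many orders, each of which does almost all of its work in a small region. We compose two such formulas.

In the inner formulas, choosing an order amounts to choosing three symbols, and the prices favor triples that satisfy a hidden linear equation. Each symbol requires an expensive key, and keys are shared between inner formulas. If the equations have a common solution, each key can be reused about $D$ times. If they are random, little reuse is possible.

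The outer formula offers a choice among many such systems. Only a hidden group of them is satisfiable, and finding that group costs more than it saves. The proof is in Appendix A.

**Corollary 4.2.** *There is an absolute constant $a>0$ such that $\rho_{0.49}(n)\ge n^a$ for all sufficiently large $n$.*

To see this, take $\gamma=1/2$ and $D=n^{1/C}$, and pad $f$ with irrelevant attributes.

### 4.2 The Value of Cost Estimates

Theorem 4.1 already allows the strategy to know the prior. Suppose that it also receives estimates with $c_i/\alpha\le\widehat c_i\le\alpha c_i$. Following an optimal tree for $\widehat c$ then gives ratio $\alpha^2$.

**Corollary 4.3.** *For every $\gamma\in(0,1)$ and all sufficiently large $\alpha$, there is a function of $\alpha^{O_\gamma(1)}$ attributes on which every strategy with $\alpha$-accurate estimates and error at most $0.49$ has ratio at least $\alpha^{2-2\gamma}$.*

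This is Theorem 4.1 with $D=\alpha^2$ and $\widehat c_i=\alpha$ for all $i$.

## 5 THE PRICE IS SUBLINEAR

All of our strategies use one procedure. A *rate rule* assigns to each partial assignment $\pi$ a nonnegative vector $r(\pi)$ supported on the unassigned attributes.

> **Simultaneous investment**
>
> **Initialize.** Set the clock to zero and let $\pi$ be empty.
>
> (1) Invest in every attribute $i$ at rate $r_i(\pi)$.
>
> (2) Whenever an attribute is revealed, add its value to $\pi$ and update the rates.
>
> (3) When stopped, output the more likely value of $f_\pi$.

### 5.1 Competing with a Zero-Error Strategy

**Theorem 5.1.** *Let $0<\varepsilon<1/2$.*

1. *Every $f$ has $\rho_\varepsilon(f)\le\sqrt{n/(2\varepsilon)}$.*
2. *Every monotone $f$ has $\rho_\varepsilon(f)\le(n/\varepsilon)^{1/3}$.*
3. *Every halfspace has $\rho_\varepsilon(f)\le8\ln(1/\varepsilon)+5$. For $\varepsilon\le1/8$, some halfspace has $\rho_\varepsilon(f)\ge\lfloor\log_2(1/(4\varepsilon))\rfloor/32$.*

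Together with Corollary 4.2, this gives $\rho_\varepsilon(n)=n^{\Theta(1)}$ for every fixed $\varepsilon\in(0,0.49]$.

We choose rates so that the attributes read by any correct tree receive, in expectation, at least one unit of investment per unit of time. The expected running time is then at most $\mathrm{OPT}_0$. Appendix B.2 gives the proof.

### 5.2 Competing with a Strategy That May Err

**Theorem 5.2.** *Let $0<\varepsilon<1/2$. For every $f$, some online strategy has, for every $c$, error at most $36\varepsilon$ and expected cost*

$$O(\sqrt n/\varepsilon^2)\cdot\mathrm{OPT}_\varepsilon(f,c).$$

*If $f$ is any Boolean function of $q$ halfspaces, the factor can be replaced by $\mathrm{poly}(q/\varepsilon)$.*

Here the benchmark may abandon its most expensive inputs, so the online strategy must also learn when to give up. We prove the theorem in Appendix B.3.

## 6 CONCLUSION

Ignorance of attribute costs can be polynomially expensive, even with independent attributes and a known prior on the costs. The overhead is nevertheless $O(\sqrt n)$ at constant error, and it is independent of the dimension for halfspaces. The exact worst-case exponent remains open. So does the existence of a polynomial lower bound for monotone functions or AND–OR trees.

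# APPENDIX

## A PROOF OF THEOREM 4.1

Fix an integer $p\ge8$ with $128p\le2^{\gamma p}$, and define the constants

$$v=2^{12(p+1)}(8p)^2,\qquad w=2^{4p}\cdot8^v\cdot8p.$$

For an integer $h$ tending to infinity, set

$$D=2^{ph},\quad L=(8p)^h,\quad \sigma=(2D)^4,\quad U=8^{vh},\quad M=8^{wh},$$

$$K=\frac MD,\qquad k=\frac{K}{2^{10}D^2},\qquad B=\frac{DMU}{8^h},\qquad \ell=h+\log_2B.$$

All of these are $2^{O(h)}$, and $\ell=O(h)$, with constants depending only on $\gamma$. The choices of $v$ and $w$ give

$$v^h\ge\sigma^3L^2,\qquad w^h=D^4UL.\tag{A.1}$$

Other values of $D$ are handled at the end.

### A.1 A Formula with Many Evaluation Orders

For $t\ge3$, a *gate of width $t$* is the parity of $8^t$ disjoint terms, each a conjunction of $t$ inputs:

$$\bigoplus_{i=1}^{8^t}\ \bigwedge_{j\in\mathbb Z_t}y_{i,j}.$$

Consider a complete tree with $h$ levels of these gates. A leaf is specified by its *row*, the sequence of term indices in $[8^t]^h$, and its *position*, the sequence of input indices in $\mathbb Z_t^h$.

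Let $G$ be an outer tree of width $w$ with a separate inner tree of width $v$ at each leaf. Both have $h$ levels. The leaves of $G$ are indexed by

$$(e,s,\lambda,u)\in[M]\times\mathbb Z_w^h\times[U]\times\mathbb Z_v^h.$$

The row of this leaf is $(e,\lambda)$.

**Lemma A.1.** *Fix some leaves of $G$ to arbitrary values, and let the others be independent uniform bits. If the fixed leaves lie in fewer than $MU/4^h$ rows, then $|\mathbb E(-1)^G|\le10^{-3}$.*

*Proof.* Mark the fixed leaves. Working upward, mark a gate if at least half of its terms have a marked input. By induction, a marked gate of height $j$ has fixed leaves in at least a $2^{-j}$ fraction of the rows of its subtree. The root has height $2h$, so it is unmarked.

We show by induction that every unmarked node $y$ satisfies $|\mathbb E(-1)^y|\le10^{-3}$. This holds at leaves. At an unmarked gate of width $t$, more than $8^t/2$ terms have only unmarked inputs. Each such input is 1 with probability in $[1/4,3/4]$, so each such term is 1 with probability in $[4^{-t},1/2]$. All terms are independent. Hence

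$$|\mathbb E(-1)^y|\le(1-2\cdot4^{-t})^{8^t/2}\le\exp(-2^t)<10^{-3}.\qquad\square$$

For $d\in\mathbb Z_t^h$, let $|d|$ be the sum of its coordinates, represented in $\{0,\dots,t-1\}$. Define $N_t=\{d:|d|\le2(p+3)h\}$. Then

$$|N_t|\le\binom{(2p+7)h}{h}\le L,\qquad \sum_d2^{-|d|}\le2^h,\tag{A.2}$$

$$\sum_{d\notin N_t}2^{-|d|}\le2^{-(p+3)h}\sum_d2^{-|d|/2}\le2^{-(p+3)h}4^h=\frac1{2^hD}.\tag{A.3}$$

A translate of $N_v$ meets at most $L^2$ translates of $N_v$, including itself. By (A.1), a greedy choice yields $\sigma^3$ disjoint translates. We can therefore fix a labeling

$$\varphi=(\varphi_1,\varphi_2,\varphi_3):\mathbb Z_v^h\to\mathbb Z_\sigma^3$$

such that the preimage of every triple contains a translate of $N_v$.

### A.2 Sparse Linear Systems

Let $Y=Y_1\sqcup Y_2\sqcup Y_3$, where each part consists of $K$ *columns*.

**Lemma A.2.** *For large $h$, there are triples $(y_1(e),y_2(e),y_3(e))\in Y_1\times Y_2\times Y_3$, indexed by $e\in[M]$, such that:*

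1. *Every column lies in at most $2D$ triples.*
2. *For a uniformly random $A:Y\to\mathbb Z_\sigma$, any $k$ or fewer of the sums $\sum_{j=1}^3A(y_j(e))$ are independent and uniform.*

*Proof.* Choose the triples independently and uniformly. Each column has expected degree $D$. By a Chernoff bound, the first property fails with probability at most $3K\exp(-D/3)=o(1)$.

Call a set of $t\ge2$ triples *bad* if no column lies in exactly one of them. A bad set uses at most $t/2$ columns in each part. For one part, this has probability at most

$$\binom K{\lfloor t/2\rfloor}\left(\frac t{2K}\right)^t\le\left(\frac{\mathrm et}{2K}\right)^{t/2}.$$

The probability that some set of at most $k$ triples is bad is therefore at most

$$\sum_{2\le t\le k}\left(\frac{\mathrm eKD}t\right)^t\left(\frac{\mathrm et}{2K}\right)^{3t/2}\le\sum_{2\le t\le k}\left(5D\sqrt{t/K}\right)^t\le\sum_{t\ge2}(5/32)^t<\frac12.$$

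Fix triples that satisfy the first property and have no such bad set. Every nonempty set of at most $k$ triples then contains one with a private column. The sum for that triple is uniform and independent of the others. Removing it and repeating proves the second property. □

Fix these triples. Given an array $\xi=(\xi_{s,e})$ with entries in $\mathbb Z_\sigma$, each outer position $s$ has a linear system

$$A(y_1(e))+A(y_2(e))+A(y_3(e))=\xi_{s,e}\qquad(e\in[M]).$$

We use two distributions on $\xi$.

- **Null.** All entries are independent and uniform.
- **Planted.** Choose $z\in\mathbb Z_w^h$ uniformly. For each $s\in z+N_w$, independently choose a uniform $A_s:Y\to\mathbb Z_\sigma$, and set $\xi_{s,\cdot}$ so that $A_s$ solves system $s$. All other entries are independent and uniform.

A set $Z\subseteq Y\times\mathbb Z_\sigma$ *covers* equation $e$ of system $s$ if there are symbols with $a_1+a_2+a_3=\xi_{s,e}$ and $(y_j(e),a_j)\in Z$ for $j=1,2,3$.

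**Lemma A.3.** *Under the null distribution, with probability $1-o(1)$, every set $Z$ covers at most $h^2|Z|$ equations of every system.*

*Proof.* The empty set covers nothing. Fix $s$ and a set $Z$ of size $t\ge1$. Call a column *heavy* if $Z$ pairs it with more than $2D$ symbols. There are at most $t/(2D)$ heavy columns, so at most $t$ equations contain one.

Among the other equations, at most $2Dt$ contain a column that appears in $Z$. Each is covered independently, with probability at most $(2D)^3/\sigma=1/(2D)$. The number $X$ of these that are covered has mean at most $t$. Thus $\mathbb E2^X\le\mathrm e^t$, and

$$\Pr[X>(h^2-1)t]\le(2\mathrm e\,2^{-h^2})^t.$$

A union bound over $s$ and $Z$ gives failure probability at most

$$w^h\sum_{t\ge1}\left(3K\sigma\cdot2\mathrm e\,2^{-h^2}\right)^t=o(1),$$

because $w^h$, $K$ and $\sigma$ are $2^{O(h)}$. □

### A.3 The Function and Its Costs

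The attributes of $f$ are of two kinds.

- For each $(s,\lambda,y,a)\in\mathbb Z_w^h\times[U]\times Y\times\mathbb Z_\sigma$, there is a *key* of $\ell$ bits.
- For each leaf of $G$, there is a private *table* of $2^\ell$ bits.

Leaf $(e,s,\lambda,u)$ uses the three distinct keys

$$(s,\lambda,y_j(e),\varphi_j(u)),\qquad j=1,2,3.$$

Their bitwise XOR is the *address* of the leaf. The value of the leaf is the entry of its table at that address. The function $f$ applies $G$ to these values. It has $2^{O(h)}=D^{O(1)}$ attributes, and it does not depend on $\xi$. Conditional on all keys, the leaf values are independent uniform bits.

The array $\xi$ determines the costs. Every key bit costs $D$. Leaf $(e,s,\lambda,u)$ is *cheap* if

$$\varphi_1(u)+\varphi_2(u)+\varphi_3(u)=\xi_{s,e}.$$

Each table entry of a cheap leaf costs 1, and every other table entry costs $D$. Let $\mathcal P$ be the distribution of costs when $\xi$ is planted.

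### A.4 The Offline Cost

**Lemma A.4.** *Every $c$ in the support of $\mathcal P$ has $\mathrm{OPT}_0(f,c)\le V:=4\ell LMU$.*

*Proof.* Fix $z$ and solutions $A_s$ that generate $c$. First read the keys $(s,\lambda,y,A_s(y))$ for all $s\in z+N_w$, all $\lambda$ and all $y$. This costs at most $L\cdot U\cdot3K\cdot\ell D=3\ell LMU$.

Now evaluate $G$ recursively. At level $j$ of the outer tree, evaluate the inputs of each term in the cyclic order $z_j,z_j+1,\dots$, stopping at the first zero. Do the same in inner tree $(e,s)$, with a vector $z_{e,s}\in\mathbb Z_v^h$ in place of $z$. For $s\in z+N_w$, choose this vector so that

$$z_{e,s}+N_v\subseteq\varphi^{-1}\big(A_s(y_1(e)),A_s(y_2(e)),A_s(y_3(e))\big).$$

For other $s$, choose it arbitrarily. To evaluate a leaf, read any of its keys that are still unread, and then read the addressed entry. This computes $f$ without error.

Every node of $G$ is 1 with probability at most $1/2$. Indeed, this property is preserved by conjunctions and parities of independent bits. A leaf is evaluated only if, at every level, all earlier inputs of its term are 1. These inputs have disjoint subtrees. So leaf $(e,s,\lambda,u)$ is evaluated with probability at most

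$$2^{-|s-z|}\,2^{-|u-z_{e,s}|}.$$

If $s\in z+N_w$ and $u\in z_{e,s}+N_v$, then the leaf is cheap and its keys have already been read, so it costs 1. By (A.2), these leaves contribute at most $4^hMU$ in expectation.

Every other leaf costs at most $(3\ell+1)D$. By (A.2) and (A.3), at most $2MU/D$ of them are evaluated in expectation. The total is at most

$$(3\ell L+4^h+6\ell+2)MU\le4\ell LMU.\qquad\square$$

### A.5 The Online Cost

**Lemma A.5.** *Under the null distribution, a strategy that never invests more than $B$ in total has error at least $0.4995-o(1)$.*

*Proof.* At termination, call a key *opened* if at least one of its bits has been revealed. Call a leaf *exposed* if the entry at its true address has been revealed.

Condition on $\xi$, the strategy's coins and its transcript. The unrevealed attributes are independent and uniform. In particular, a leaf with an unopened key has a uniform address. At most $B$ table entries have been revealed. Hence, except with probability $B2^{-\ell}=2^{-h}$, every exposed leaf has all three of its keys opened.

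Suppose that this event and the conclusion of Lemma A.3 both hold. Let $P$ be the number of exposed leaves that are not cheap, and let $Q$ be the number of opened keys. Then $D(P+Q)\le B$. Define

$$Z_{s,\lambda}=\{(y,a):\text{ key }(s,\lambda,y,a)\text{ is opened}\}.$$

If a cheap leaf $(e,s,\lambda,u)$ is exposed, then $Z_{s,\lambda}$ covers equation $e$ of system $s$. For large $h$, the number of rows that contain an exposed leaf is therefore at most

$$P+\sum_{s,\lambda}h^2|Z_{s,\lambda}|=P+h^2Q\le\frac{h^2B}D=\frac{h^2MU}{8^h}<\frac{MU}{4^h}.$$

Now condition on the values of all keys as well. This determines the two events above and the set of exposed leaves. The exposed leaves have fixed values, and the others are independent uniform bits. The strategy's output is also fixed. By Lemma A.1, it is wrong with conditional probability at least $0.4995$ whenever both events hold. □

**Lemma A.6.** *The conclusion of Lemma A.5 also holds under the planted distribution.*

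*Proof.* Fix $x$ and the strategy's coins. To simulate the strategy, we need to look up $\xi_{s,e}$ only when its investment in some table entry of inner tree $(e,s)$ first reaches 1. Its output is therefore computed by a decision tree of depth at most $B$ on the entries of $\xi$. Since $f(x)$ is fixed, the error event is a union of root-to-leaf paths of this tree.

Call $s$ *saturated* on a path if the path looks up more than $k$ entries of system $s$. Each path has at most $B/k$ saturated positions.

Fix $z$, and consider a path with no saturated position in $z+N_w$. By Lemma A.2 and the independence of the systems, it has the same probability under the null distribution as under the planted distribution given $z$. Consequently,

$$\Pr_{\rm planted}[\text{error}\mid z]\ge\Pr_{\rm null}[\text{error}]-\Pr_{\rm null}[\text{some }s\in z+N_w\text{ is saturated}].$$

A fixed $s$ lies in $z+N_w$ for at most an $L/w^h$ fraction of the choices of $z$. By (A.1), the last term has average at most

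$$\frac Bk\cdot\frac L{w^h}=\frac{2^{10}D^4U}{8^h}\cdot\frac L{w^h}=\frac{2^{10}}{8^h}=o(1).$$

Averaging over $x$ and the coins completes the proof. □

*Proof of Theorem 4.1.* Part 1 is Lemma A.4. For part 2, take a strategy with error at most $0.49$ under $\mathcal P$. Modify it to stop and output 0 if it is about to exceed total investment $B$. By Lemma A.6, the modified strategy has error at least $0.4995-o(1)$. For large $h$, the original strategy must therefore exceed $B$ with probability at least $1/200$. Its expected cost divided by $V$ is at least

$$\frac B{200V}=\frac D{800\ell(64p)^h}\ge\frac{2^h}{800\ell}\,D^{1-\gamma},$$

where we used $128p\le2^{\gamma p}$.

The factor $2^h/(800\ell)$ tends to infinity. An arbitrary large $D$ can be rounded down to a power of $2^p$, and this factor absorbs the constant loss. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 Charging to an Offline Strategy

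Fix $c$ and a rate rule, and let simultaneous investment run without stopping. Let $\pi_t$ be its partial assignment at time $t$. Given the history up to time $t$, the unassigned attributes are independent and uniform. Hence $\mathrm{bias}(f_{\pi_t})$ is the conditional error of stopping at time $t$. It is a supermartingale, because it is a concave function of the martingale $\mathbb E[f_{\pi_t}]$.

For an offline strategy $T$, let $T_\pi$ be the strategy for $f_\pi$ obtained by supplying the values in $\pi$ without queries.

**Lemma B.1.** *Every offline strategy $T$ satisfies*

$$\int_0^\infty\mathbb E\,\langle r(\pi_t),\delta(T_{\pi_t})\rangle\,dt\le\langle c,\delta(T)\rangle.$$

*Proof.* Run $T$ on the same input with independent coins, and let $S$ be the set it reads. No attribute receives more than its cost, so

$$\int_0^\infty\sum_{i\in S}r_i(\pi_t)\,dt\le\sum_{i\in S}c_i.$$

For an attribute $i$ that is unassigned at time $t$, the conditional probability of $i\in S$ is $\delta_i(T_{\pi_t})$. Taking expectations proves the lemma. □

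### B.2 Proof of Theorem 5.1

*Proof of the upper bounds.* Stop at the first time $\tau$ at which the bias is at most $\varepsilon$. The error is then at most $\varepsilon$. It suffices to find, for every restriction $g$ with $b=\mathrm{bias}(g)>\varepsilon$, rates such that

$$\|r\|_1\le R,\qquad\langle r,\delta(T)\rangle\ge1\ \text{ for every zero-error strategy }T\text{ for }g.\tag{B.1}$$

Indeed, Lemma B.1 then gives $\mathbb E\tau\le\mathrm{OPT}_0$, and the cost is at most $R\tau$. Write $J=\mathbf I[g]$ and $\delta=\delta(T)$.

**All functions.** The inequality of O'Donnell et al. (2005) states that $\sum_i\delta_i\,\mathrm{Inf}_i(g)\ge4b(1-b)$, which is at least $2b$. So the rates $r_i=\mathrm{Inf}_i(g)/(2b)$ satisfy the second condition in (B.1), with total $J/(2b)$.

A zero-error strategy must read every pivotal attribute, so $\sum_i\delta_i\ge J$. Thus the uniform rates $r_i=1/J$ also satisfy that condition, with total at most $n/J$. The smaller of the two totals is at most their geometric mean, which is at most $\sqrt{n/(2\varepsilon)}$.

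**Monotone functions.** Following O'Donnell & Servedio (2007), let $X$ be the sum of $2x_i-1$ over the attributes that $T$ reads. It is a stopped martingale, so $\mathbb EX=0$ and $\mathbb EX^2=\sum_i\delta_i$. Monotonicity gives $J=2\sum_i\mathbb E[g(x)(2x_i-1)]$. The transcript determines $g(x)$, and the unread attributes are conditionally uniform. Hence

$$J=2\,\mathbb E[gX]\le2\sqrt{b\textstyle\sum_i\delta_i}.$$

The uniform rates $4b/J^2$ therefore suffice. Taking the better of these and the influence rates gives total at most

$$\left(\frac J{2b}\right)^{2/3}\left(\frac{4bn}{J^2}\right)^{1/3}=(n/b)^{1/3}\le(n/\varepsilon)^{1/3}.$$

**Halfspaces.** After complementing attributes and discarding zero weights, write $g(y)=\mathbf 1[\sum_ia_iy_i\ge\theta]$ with $a_1\ge a_2\ge\dots>0$. Put $k=\lceil8\ln(1/\varepsilon)\rceil$ and $A=\sum_{i>k}a_i$. Use rate 1 for $i\le k$ and rate $4a_i/A$ for $i>k$. The total is at most $k+4$.

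We claim that every set $S$ read by $T$ has $\sum_{i\in S}r_i\ge1$. If there are at most $k$ weights, this holds because $g$ is not constant. Otherwise, a violating set avoids the first $k$ attributes and has $\sum_{i\in S}a_i<A/4$.

Suppose that the values read on $S$ certify $g=1$. Then $\theta<A/4$, so $g(y)=0$ requires $\sum_ia_iy_i<A/4$. There are two cases.

- If $A\ge ka_k$, apply Hoeffding's inequality to the attributes $i>k$. Their squared weights sum to at most $a_kA$, so the event has probability at most $\exp(-A/(8a_k))\le\exp(-k/8)$.
- If $A<ka_k$, the event requires fewer than $k/4$ ones among the first $k$ attributes. This also has probability at most $\exp(-k/8)$.

In both cases $b\le\varepsilon$, a contradiction. If $S$ certifies $g=0$, the same argument applies to $1-y$. This proves (B.1). □

*Proof of the lower bound.* Take Example 3.1 with $w=\lfloor\log_2(1/(4\varepsilon))\rfloor$. The event that the strategy reveals nothing is independent of $x$. On that event its error is at least $2^{-w}\ge4\varepsilon$, so it must reveal something with probability at least $3/4$.

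Before the first revelation, its investments do not depend on the shift. It therefore reveals something within total investment $w/4$ with probability at most $1/4$. Its expected cost is thus at least $w/8$ for some shift, while $\mathrm{OPT}_0\le4$. □

### B.3 Proof of Theorem 5.2

We first reduce the theorem to a condition on the rates.

**Lemma B.2.** *Suppose that every restriction $g$ of $f$ has rates $r$ with $\|r\|_1\le\kappa$ and*

$$\mathrm{bias}(g)-\mathrm{err}_g(T)\le\langle r,\delta(T)\rangle+2\varepsilon\quad\text{for every strategy }T.\tag{B.2}$$

*Then some online strategy has error at most $36\varepsilon$ and expected cost $O(\kappa/\varepsilon^2)\,\mathrm{OPT}_\varepsilon$.*

*Proof.* If $\mathrm{bias}(f)\le2\varepsilon$, output a constant. Otherwise, any strategy with error at most $\varepsilon$ makes a query with probability at least $1/2$, so $\mathrm{OPT}_\varepsilon\ge1/2$.

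Let $\beta(t)=\mathbb E\,\mathrm{bias}(f_{\pi_t})$, which is nonincreasing. The restrictions of an optimal $\varepsilon$-error strategy have expected error at most $\varepsilon$ at every time. So (B.2) and Lemma B.1 give

$$t\beta(t)\le\int_0^t\beta(t')\,dt'\le\mathrm{OPT}_\varepsilon+3\varepsilon t.$$

Put $\eta=4\varepsilon$, and let $t^*=2^{j^*}$ be the least power of two that is at least $\mathrm{OPT}_\varepsilon/\varepsilon$. Then $j^*\ge0$ and $\beta(t^*)\le\eta$.

**The strategy.** We can simulate the investment process on an input that we sample ourselves. To learn whether a simulated investment has reached $c_i$, we raise the real investment to the same level, unless $c_i$ is already known. We ignore any real attribute values revealed in this way. Simulating one run up to time $t$ costs at most $\kappa t$.

Prepare blocks $0,1,2,\dots$, each consisting of $N=\lceil6/\eta\rceil$ independent simulated runs. Test $(m,t)$ *passes* if the average bias at time $t$, over the runs in blocks $0,\dots,m$, is at most $2\eta$.

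In stage $j=0,1,\dots$, go through $m=0,\dots,j$, advancing block $m$ to time $2^{j-m}$ and performing test $(m,2^{j-m})$. Let $\widehat t$ be the time parameter of the first test that passes. Finally, run the process on the real input up to time $\widehat t$, treating each attribute as revealed only when this run's own investment reaches its cost.

**Cost.** Stopping in stage $j$ costs at most $\kappa(2N+1)2^j$ in total. Going beyond stage $j^*+m$ requires test $(m,t^*)$ to fail. By a Chernoff bound, this has probability at most

$$\exp(-(m+1)N\eta/3)\le\exp(-2(m+1)).$$

The expected cost is therefore $O(\kappa Nt^*)=O(\kappa/\varepsilon^2)\,\mathrm{OPT}_\varepsilon$.

**Error.** The time $\widehat t$ is independent of the real input, so the error is $\mathbb E\beta(\widehat t)$. Fix $y\ge8\eta$, and let $t_y$ be the largest time in $\{1,2,4,\dots\}$ with $\beta(t_y)\ge y$. If there is no such time, then $\beta(\widehat t)<y$. Otherwise, $\beta(\widehat t)\ge y$ requires some test $(m,t)$ with $t\le t_y$ to pass.

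For fixed $m$, the tested average is a nonnegative supermartingale in $t$. If it is at most $2\eta$ at some $t\le t_y$, then by Markov's inequality it is at most $4\eta\le y/2$ at time $t_y$ with conditional probability at least $1/2$. Its mean at time $t_y$ is at least $y$. A Chernoff bound and a union bound over $m$ give

$$\Pr[\beta(\widehat t)\ge y]\le2\sum_{m\ge0}\exp(-(m+1)Ny/8)\le3\exp(-3y/(4\eta)).$$

Integrating over $y$ yields $\mathbb E\beta(\widehat t)\le9\eta=36\varepsilon$. □

*Proof of Theorem 5.2.* We construct rates that satisfy (B.2). Let $O\in\{0,1\}$ be the output of $T$. An independent copy of $O$ would have error at least $\mathrm{bias}(g)$. Expanding the two errors gives

$$\mathrm{bias}(g)-\mathrm{err}_g(T)\le2\,\mathrm{Cov}(g,O).\tag{B.3}$$

**All functions.** We use the coupling of Benjamini et al. (2005). Run two independent copies of $T$ on independent inputs $x$ and $y$. Let $z$ agree with $x$ on the attributes read by the first copy, and with $y$ elsewhere. Then $z$ is uniform and independent of the coins of both copies. If the copies read disjoint sets, both give the same outputs on $z$ as before. Their sets intersect with probability at most $\|\delta(T)\|_2^2$. Therefore

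$$\mathrm{Var}(\mathbb E[O\mid x])\le\|\delta(T)\|_2^2.$$

By Cauchy–Schwarz, the right side of (B.3) is at most $\|\delta(T)\|_2$.

Now consider the payoff $\langle r,\delta(T)\rangle+\mathrm{err}_g(T)-\mathrm{bias}(g)$. Here $r$ ranges over nonnegative vectors with $\|r\|_2\le1$, and $T$ ranges over mixtures of the finitely many deterministic trees. The payoff is affine in each argument. We have shown that its maximum over $r$ is nonnegative for every $T$. By the minimax theorem, a single $r$ makes it nonnegative for all $T$. This $r$ satisfies (B.2) and has $\|r\|_1\le\sqrt n$. Lemma B.2 gives the first claim.

**Functions of halfspaces.** A Boolean function of $q$ halfspaces has Fourier weight $O(q/\sqrt k)$ above degree $k$ (Peres, 2004; Klivans et al., 2004). The class is closed under restriction. So for some $k=O(q^2/\varepsilon^4)$, every restriction $g$ has $\|g^{>k}\|_2\le\varepsilon$.

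We follow Schramm & Steif (2010). Let $\mathcal F$ be the transcript of $T$, including its coins, and let $g^{=j}$ be the degree-$j$ part of $g$, where $j\ge1$. Restricting $g^{=j}$ by the transcript preserves the coefficient of every set of size $j$ that $T$ did not touch. Parseval's identity, averaged over transcripts, then gives

$$\big\|\mathbb E[g^{=j}\mid\mathcal F]\big\|_2^2\le\sum_{|S|=j}\widehat g(S)^2\Pr[T\text{ reads an attribute in }S]\le\sum_{|S|=j}\widehat g(S)^2\sum_{i\in S}\delta_i(T).$$

Let $W_i=\sum_{S\ni i,\,|S|\le k}\widehat g(S)^2$. The variable $2O-1$ is determined by $\mathcal F$ and has absolute value 1. Hence

$$2\,\mathrm{Cov}(g,O)\le\varepsilon+\sum_{j=1}^k\big\|\mathbb E[g^{=j}\mid\mathcal F]\big\|_2\le\varepsilon+\sqrt{k\langle W,\delta(T)\rangle}\le2\varepsilon+\frac k{4\varepsilon}\langle W,\delta(T)\rangle.$$

By (B.3), the rates $r=kW/(4\varepsilon)$ satisfy (B.2). Since $\sum_iW_i\le k/4$, their total is at most $k^2/(16\varepsilon)=\mathrm{poly}(q/\varepsilon)$. Lemma B.2 gives the second claim. □
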